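# How Much Can Internal Probability Add to Self-Consistency? Exact Minimax Weights, and Sharp Sample Sizes When Every Path Is Unlikely

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) reports the probability of each reasoning path that it samples. Zhou et al. (2025a) use these probabilities to accelerate self-consistency. We determine how large the acceleration can be, for a given path distribution and in the worst case over the answers attached to the paths.

With a Poisson number of samples, we compute exactly the smallest exponential moment of the estimation error that any estimator can guarantee. A unique weighted vote attains it. With a fixed number of samples, we find the optimal sample size up to a factor $1+o(1)$, both for estimating an answer's probability and for selecting the most probable of a fixed number of answers. This holds as the failure probability tends to zero, provided that the accuracy or margin is bounded away from one and is much larger than the path probabilities (in $\ell_\infty$ norm for estimation and $\ell_2$ norm for selection). The lower bound allows full knowledge of the path distribution, while the vote needs it only to tune two scalars.

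When almost all mass lies on paths far more or far less likely than the inverse sample size, the optimal error exponent is an explicit three-phase function of the missing mass. In this regime, perplexity consistency can fail with probability tending to one under every pruning threshold, and the optimal exponent can exceed that of Horvitz–Thompson weighting by more than 50%.

## 1 Introduction

LLMs answer hard questions more reliably when several reasoning paths are sampled and aggregated. Self-consistency (SC; Wang et al., 2023) counts the votes for each answer and ignores the probabilities of the paths. Perplexity consistency (PC; Zhou et al., 2025a;b) instead adds up the probabilities of the distinct sampled paths that reach each answer. Combined with the pruning of unlikely paths, it gives their method RPC.

Zhou et al. separate *model error*, which remains after infinite sampling, from *estimation error*, which is caused by a finite budget. They argue that PC reduces the estimation error exponentially unless the answer has small probability. Their analysis compares particular estimators and contains no lower bound. This leaves a basic question: *given the path probabilities, what is the best way to count the votes, and how many samples does it save?*

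Survey sampling gives a partial answer. Under independent sampling, Horvitz–Thompson (HT) weights minimize the worst-case variance among unbiased estimators (Aronow and Lopatto, 2026). However, the chance of selecting a wrong answer is a tail probability, and a selection rule need not be unbiased. We show that the optimal weights for tails are different, and we find them exactly.

Our contributions are as follows.

(1) For every path distribution and every Poisson budget, we solve the minimax problem for exponential moments over all estimators (Theorem 1). The variance bound of Aronow and Lopatto appears as the first term of its expansion.

(2) We turn the solution into a fixed-budget method, *Tilted Consistency* (TC), tuned by two scalars that depend on the path distribution. At high confidence, when path probabilities are small relative to the margin and the margin is bounded away from one, no method saves more than a vanishing fraction of its samples (Theorems 2 and 3).

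(3) For two answers, we bound from both sides the failure probability of decoders that choose their paths adaptively. The bounds agree up to polynomial factors and a shift of the margin, which is small when the budget is large and all paths are unlikely (Theorem 4).

(4) When path probabilities separate into two scales, we obtain the optimal exponent in closed form and construct examples on which PC and HT fall short of it (Theorem 5, Propositions 1 and 2).

## 2 Problem and Analysis

### 2.1 Problem Formulation

Fix a query. The LLM has paths $i=1,\dots,k$ with probabilities $p_i>0$, and an unknown map $g$ sends each path to one of $K\ge2$ answers. A method receives $n$ independent draws from $p$, each with its probability and its answer. It may randomize, and it may know all of $p$. We write $S$ for the set of distinct sampled paths.

For $z\in[-1,1]^k$, let $\theta=\sum_i p_iz_i$. We consider two tasks, each with a parameter $\Delta\in(0,1)$.

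- **Estimation.** Given an answer $y$, put $z_i=1$ if $g(i)=y$ and $z_i=-1$ otherwise, so that $y$ has probability $(1+\theta)/2$. An estimate $\hat\theta$ fails if $|\hat\theta-\theta|\ge\Delta$. For this task we take $K=2$.
- **Selection.** One answer is promised to exceed every other in probability by at least $\Delta$. The method fails if it returns another answer.

Let $n^*$ be the least budget with which some method fails with probability at most $\delta$ for every admissible $g$. The distribution $p$ is fixed, and only $g$ is adversarial. Both tasks concern estimation error alone.

### 2.2 Theoretical Analysis

Suppose first that the number of draws is Poisson with mean $t$. Path $i$ is then missed with probability $q_i=e^{-tp_i}$, independently of the other paths. For $\lambda>0$, define

$$a_i=\lambda p_i,\qquad b_i=\operatorname{arsinh}\frac{q_i\sinh a_i}{1-q_i},\qquad w_i=a_i+b_i, \tag{1}$$

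$$M_i=q_i\cosh a_i+(1-q_i)\cosh b_i,\qquad \Lambda(\lambda,t)=\sum_i\log M_i .$$

**Theorem 1 (Exact Minimax Exponential Moment).** *For every $p$ and all $\lambda,t>0$, under a Poisson budget,*

$$\min_{\hat\theta}\ \max_{z\in\{\pm1\}^k,\ \sigma=\pm1}\ \mathbb E\,e^{\sigma\lambda(\theta-\hat\theta)}=e^{\Lambda(\lambda,t)} .$$

*The minimum is over all estimators. It is attained only by*

$$\hat\theta^*=\frac1\lambda\sum_{i\in S}w_iz_i ,$$

*whose moments are at most $e^{\Lambda(\lambda,t)}$ for all $z\in[-1,1]^k$ as well.*

*Remark 1.* Appendix A.1 contains the proof, which applies to any independent inclusion probabilities $1-q_i\in(0,1)$. As $\lambda\to0$, the weight $w_i/\lambda$ tends to the HT weight $p_i/(1-q_i)$, and

$$\Lambda=\frac{\lambda^2}{2}\sum_i \frac{p_i^2q_i}{1-q_i}+O(\lambda^4).$$

The sum is the minimax unbiased variance of Aronow and Lopatto (2026).

**Key Insights.** The optimal weight is the PC weight $p_i$ plus a correction $b_i/\lambda$. Suppose that $\lambda\le t$. For a frequent path ($tp_i\to\infty$), the correction is negligible and the rule acts as PC. For a rare path ($tp_i\to0$), the weight tends to the constant $\operatorname{arsinh}(\lambda/t)/\lambda$ and the rule acts as SC. This constant is positive but smaller than the unbiased weight $1/t$. Rare paths should therefore be discounted, but not discarded.

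## 3 Methodology

### 3.1 Tilted Consistency

Replacing a Poisson budget by a fixed one has a cost $h(n,t)=t-n-n\log(t/n)\ge0$. For real $n>0$, define

$$I(n,\Delta)=\max_{\lambda\ge0,\ t>0}\big\{\lambda\Delta-\Lambda(\lambda,t)-h(n,t)\big\}. \tag{2}$$

Given a budget $n>16$, TC has three steps.

1. Choose $(\lambda,t)$ attaining $I(n-4\sqrt n,\Delta)$.
2. Draw $N$ from the Poisson law of mean $t$ conditioned on $N\le n$, and keep the first $N$ samples.
3. Give each distinct retained path the weight $w_i$ in (1). Return $\hat\theta^*$ for estimation, or the answer of largest total weight for selection.

**Theorem 2 (Guarantee for TC).** *For every $p$, every $\Delta\in(0,1)$ and either task, TC fails with probability at most $2K e^{-I(n-4\sqrt n,\Delta)}$. The version that keeps all $n$ samples and uses a maximizer of (2) fails with probability at most $eK\sqrt n\,e^{-I(n,\Delta)}$. Moreover,*

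$$-\frac n2\log(1-\Delta^2)\ \le\ I(n,\Delta)\ \le\ -n\log(1-\Delta). \tag{3}$$

*Remark 2.* See Appendices A.2 and A.3. The left side of (3) is the Chernoff exponent of SC. The right side is the cost of never sampling a set of mass $\Delta$. Step 2 serves only to remove the factor $\sqrt n$.

### 3.2 Optimal Sample Size

Put $L=\log(1/\delta)$, and let $n^\circ$ be the unique solution of $I(n^\circ,\Delta)=L$. Define

$$\eta^2=\frac{\log K}{L}+\frac{\|p\|}{\Delta},$$

where $\|p\|$ denotes $\|p\|_\infty$ for estimation and $\|p\|_2$ for selection.

**Theorem 3 (Sharp Sample Size).** *For each $\Delta_0<1$ there are constants $c_0,C>0$, depending only on $\Delta_0$, with the following property. For either task, every $p$, every $0<\Delta\le\Delta_0$ and every $\delta\in(0,1)$ such that $\eta\le c_0$,*

$$(1-C\eta)\,n^\circ\ \le\ n^*\ \le\ (1+C\eta)\,n^\circ .$$

*TC attains the upper bound.*

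*Remark 3.* The proof is in Appendix A.4. The estimate is uniform in the number of paths and in the shape of $p$, and $\Delta$ may tend to zero. The lower bound covers every weighting, pruning or learned aggregation rule. It also covers methods that read all next-token probabilities, since these reveal no more than $p$. Some restriction on large path probabilities is necessary: with a single path, one sample suffices, whereas $n^\circ\to\infty$ as $\delta\to0$.

### 3.3 Choosing the Paths

A stronger decoder could replace independent sampling altogether. Let it know $p$ and inspect the answers of $n$ distinct paths, chosen adaptively, where $2\le n<k$. For $\lambda>0$, let $c>0$ be the unique number such that

$$\beta_i=(c-\lambda p_i)_+,\qquad \pi_i=1-\frac{\tanh\beta_i}{\tanh c}$$

satisfy $\sum_i\pi_i=n$. Define

$$\Gamma(\lambda)=(k-n)\log\cosh c-\sum_i\log\cosh\beta_i,\qquad J(\Delta)=\sup_{\lambda>0}\{\lambda\Delta-\Gamma(\lambda)\}.$$

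**Theorem 4 (Adaptive Decoders).** *Let $K=2$ and $\varepsilon=32(n^{-1/2}+\|p\|_2)\sqrt{\log n}$. For either task, the minimax failure probability over adaptive decoders lies between*

$$\frac1{4n}\,e^{-J(\Delta+\varepsilon)}\qquad\text{and}\qquad 14\sqrt n\,e^{-J(\Delta)} .$$

*Remark 4.* See Appendix A.5. The upper bound is non-adaptive. It includes the paths independently with probabilities $\pi_i$, conditions on $|S|=n$, and votes with weights $\max\{c,\lambda p_i\}$. As $\lambda\to0$, the design reduces to the truncated proportional design that is optimal for unbiased estimation.

## 4 Comparisons

We return to independent sampling and address three questions by exact calculation. We report no experiments.

Consider a sequence of problems with $n\to\infty$. Call it *two-scale with missing mass $\rho$* if $\|p\|_\infty\to0$ and

$$\sum_{i:\ np_i\le u}p_i\ \longrightarrow\ \rho\qquad\text{for every fixed }u>0 .$$

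Then $\rho$ is the limiting probability mass of the unsampled paths.

**RQ1: Efficiency.** How many samples can internal probabilities save?

**Theorem 5 (Three Phases).** *Fix $K$ and $\Delta\in(0,1)$. Along a two-scale sequence, the minimax failure probability of either task is $e^{-n(E(\rho,\Delta)+o(1))}$, where*

$$e^{-E(\rho,\Delta)}=\begin{cases}1-\rho+\sqrt{\rho^2-\Delta^2}, & \Delta\le\rho/\sqrt2,\\[2pt] 1-\Delta+(\sqrt2-1)\rho, & \rho/\sqrt2\le\Delta\le1-\rho+\rho/\sqrt2,\\[2pt] \sqrt{\rho^2-(\Delta-1+\rho)^2}, & \text{otherwise.}\end{cases}$$

*Remark 5.* The proofs for this section are in Appendix A.6. By Cramér's theorem, the worst-case selection exponent of SC is $E(1,\Delta)$. For $\rho>0$, the ratio $E(\rho,\Delta)/E(1,\Delta)$ tends to $1/\rho$ as $\Delta\to0$. Thus, at small margins, halving the worst-case budget of SC requires the samples to cover at least half of the path mass.

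For example, let a path consist of $\ell$ independent tokens from a fixed non-uniform law, with entropy $H$ and log-probability variance $V$. If $\log n=\ell H+\zeta\sqrt{\ell V}+O(1)$, the central limit theorem gives a two-scale sequence with $\rho=\Pr[\mathcal N(0,1)>\zeta]$. If $n\to\infty$ while $\log n\le\ell H'$ for a fixed $H'<H$, then $\rho=1$. In that case no method improves on the selection exponent of SC.

**RQ2: Efficacy.** Does PC with pruning reach this limit?

**Proposition 1 (Failure of PC).** *Along any two-scale sequence with $\Delta<\rho<1$, there are two-answer maps of margin at least $\Delta$ on which PC selects the wrong answer with probability tending to one. This remains true after discarding the paths below any data-dependent probability threshold that retains at least one path.*

*Remark 6.* In this example the correct answer has probability above $1/2$, and SC has exponentially small error. So PC can degenerate even when the answer is likely. The proposition concerns PC with raw path probabilities and threshold pruning. It does not contradict the benchmark results of Zhou et al., which also involve model error.

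**RQ3: Reliability.** Is it enough to make PC unbiased?

The HT vote gives each distinct path the weight $p_i/(1-(1-p_i)^n)$.

**Proposition 2 (Suboptimality of HT).** *For $\Delta=\rho\in(0,1/3)$, there is a two-scale sequence on which the selection exponent of the HT vote is at most the Bernoulli divergence $\mathrm{KL}(2\rho\,\|\,\rho)$. As $\rho\to0$,*

$$\frac{E(\rho,\rho)}{\mathrm{KL}(2\rho\,\|\,\rho)}\ \longrightarrow\ \frac{2-\sqrt2}{2\log2-1}>1.51 .$$

## 5 Related Work

**LLM Answer Aggregation.** Our starting point is the question posed by Zhou et al. (2025a;b). B. Huang et al. (2025) establish the order $\Delta^{-2}$ for the sample complexity of SC, and Ota et al. (2026) study anytime-valid certification. J. Huang et al. (2026) obtain exact asymptotic stopping rates when each trajectory reveals its conditional distribution over final answers. That feedback differs from the probability of the whole path, which we use. Samples that carry their own probabilities were studied by Onak and Sun (2018), with guarantees up to constant factors for other problems. Kool et al. (2019) apply inverse-inclusion weights to sequence models.

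**Minimax Sampling Theory.** The closest result is that of Aronow and Lopatto (2026), who prove that the centered estimator of Horvitz and Thompson (1952) is minimax for variance among unbiased estimators under pairwise independent sampling. They also find the best design for that criterion. Our results treat all estimators, and they concern exponential moments and tail probabilities. Bertail and Clémençon (2016) and Foster and Hart (2024) prove tail bounds for particular sampling designs.

Several of our tools come from earlier work. Choosing a linear estimator by balancing exponential moments follows Juditsky and Nemirovski (2009), who obtain constant-factor optimality in convex models. Merhav (2011) uses tilted measures to certify optimality for exponential costs. The conditioned design in Theorem 4 is the rejective sampling of Hájek (1964). Poissonization and change of measure are standard. To our knowledge, the weights (1), their exact optimality and the sample size in Theorem 3 are new.

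## 6 Conclusion

Under a Poisson budget, one explicit weight is the minimax way to combine internal probabilities with voting, in the sense of exponential moments. At high confidence and for small path probabilities, the same weight attains the optimal fixed sample size to first order. In the two-scale regime, the gain over self-consistency depends only on the margin and the missing mass.

**Limitations and Future Work.** The guarantees are worst-case over the answer map, so methods that exploit the meaning of the paths may do better on real tasks. The estimator of Theorem 1 needs only the sampled probabilities once $\lambda$ and $t$ are given, but TC tunes these two scalars using $p$ and $\Delta$. We do not know whether a rule without this tuning attains the same constant. Theorem 3 also does not cover paths whose probability is comparable to $\Delta$.

## Impact Statement

This work is theoretical. It bounds the computation needed to find a model's most probable answer, which need not be a correct answer.

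## A Theoretical Results

### A.1 Proof of Theorem 1

We drop the index $i$ when discussing one path, and put $\kappa=1/(M\cosh b)$. By (1), $q\sinh a=(1-q)\sinh b$. Hence

$$qe^{az}+(1-q)e^{-bz}=M\qquad\text{for }z=\pm1. \tag{4}$$

The addition formulas for $w=a+b$ give $q\cosh w+1-q=M\cosh b$ and $q\sinh w=M\sinh b$. Therefore

$$\kappa(q\cosh w+1-q)=1,\qquad \kappa q\sinh w=\tanh b, \tag{5}$$

$$1-\kappa=\kappa q(\cosh w-1)=\tanh b\,\tanh(w/2). \tag{6}$$

**Upper bound.** Path $i$ contributes $a_iz_i$ to $\lambda(\theta-\hat\theta^*)$ if it is missed, and $-b_iz_i$ if it is seen. By independence and (4),

$$\mathbb E\,e^{\sigma\lambda(\theta-\hat\theta^*)}=e^\Lambda\qquad\text{for all }z\in\{\pm1\}^k,\ \sigma=\pm1 .$$

The left side of (4) is convex in $z$, so it is at most $M$ on $[-1,1]$.

**Lower bound.** Let $N_i$ count the draws of path $i$. Under $P^\sigma$, let the labels be independent with

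$$P^\sigma(z_i=z)=\frac{e^{\sigma b_iz}}{2\cosh b_i},$$

and let the $N_i$ be independent Poisson variables of means $tp_i$, independent of the labels. Define a probability measure $Q^\sigma$ by

$$\frac{dQ^\sigma}{dP^\sigma}=e^{D-\Lambda},\qquad D=\sigma\lambda(\theta-\hat\theta^*). \tag{7}$$

The density factorizes, so the paths remain independent. For $j\ge1$ and $z=\pm1$,

$$Q^\sigma(N_i=j,\ z_i=z)=\frac{\kappa_i}{2}\Pr[\mathrm{Poi}(tp_i)=j],\qquad Q^\sigma(N_i=0,\ z_i=z)=\frac{\kappa_iq_i}{2}e^{\sigma w_iz}. \tag{8}$$

Thus the observations have the same law $Q$ under $Q^+$ and $Q^-$. The order of the draws and the method's randomness are unaffected by the tilt. For any estimator,

$$\frac12\sum_{\sigma=\pm1}\mathbb E_{P^\sigma}e^{\sigma\lambda(\theta-\hat\theta)}=e^\Lambda\,\mathbb E_Q\cosh\big(\lambda(\hat\theta^*-\hat\theta)\big)\ \ge\ e^\Lambda .$$

A maximum is at least an average, which proves the bound. Equality forces $\hat\theta=\hat\theta^*$ almost surely, since $Q$ charges every possible observation. ∎

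### A.2 Properties of the Rate Function

**Lemma 1.** *For $\Delta\in(0,1)$, the function $I$ is continuous and positive, and it satisfies (3). The maximum in (2) is attained. Every maximizer has $\lambda>0$ and*

$$\sum_ip_i\tanh b_i=\Delta,\qquad t\sum_ip_i\kappa_i=n,\qquad (1-\Delta)t\le n\le t. \tag{9}$$

*Proof.* We have $M\ge1$, and $M\ge qe^a$ by (4). Hence $\Lambda\ge(\lambda-t)_+$, and the objective in (2) is at most

$$-(1-\Delta)\max\{\lambda,t\}+n+n\log(t/n).$$

This tends to $-\infty$ as $t\to0$ or $\max\{\lambda,t\}\to\infty$, locally uniformly in $(n,\Delta)$. Attainment and continuity follow. Replacing $\max\{\lambda,t\}$ by $t$ and maximizing over $t$ gives the upper bound in (3).

For the lower bound, put $r=\lambda/t$ and consider the estimator $\lambda^{-1}\operatorname{arsinh}(r)\sum_iN_iz_i$. Both of its exponential moments equal $\exp(t(\sqrt{1+r^2}-1))$ for every sign vector. Theorem 1 therefore gives $\Lambda\le t(\sqrt{1+r^2}-1)$. Substituting $r=\Delta/\sqrt{1-\Delta^2}$ and $t=n/\sqrt{1-\Delta^2}$ into (2) proves the lower bound. In particular $I>0$, so a maximizer has $\lambda>0$.

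Differentiating $M=q\cosh a+\sqrt{(1-q)^2+q^2\sinh^2a}$ gives

$$\partial_aM=\frac{q\sinh w}{\cosh b},\qquad \partial_qM=\frac{\cosh w-1}{\cosh b}.$$

By (5) and (6), $\partial_\lambda\log M=p\tanh b$ and $\partial_t\log M=-p(1-\kappa)$. The two equations in (9) are the stationarity conditions. The inequalities follow from $1-\tanh b\le\kappa\le1$. ∎

The next lemma converts small changes in the margin and the confidence level into small changes in the budget.

**Lemma 2.** *Let $\Delta\le\Delta_1<1$ and $A=6/(1-\Delta_1)^2$. For every $\gamma\ge1$,*

$$I(\gamma^An,\ \Delta/\gamma)\ \ge\ \gamma\,I(n,\Delta).$$

*Proof.* Take a maximizer of (2), and put $r=\lambda/t$ and $\tau=tp_i$, so that $a=r\tau$. Since $\tau/(e^\tau-1)\ge1-\tau/2$,

$$\sinh b=\frac{\sinh(r\tau)}{e^\tau-1}\ \ge\ r-\frac a2 .$$

The function $\operatorname{arsinh}$ is increasing and 1-Lipschitz, so $w\ge\operatorname{arsinh}r$. Consequently $\tanh(w/2)\ge r/(1+\sqrt{1+r^2})$.

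If $r\ge1$, then $\sinh b\ge r\sinh\tau/(e^\tau-1)\ge r/2$ for every path. The first equation in (9) thus implies

$$r\le\max\big\{1,\ 2\Delta/\sqrt{1-\Delta^2}\big\}, \tag{10}$$

and so $1+\sqrt{1+r^2}\le3/(1-\Delta)$. Using (6) and (9),

$$n\log\frac tn\ \ge\ n\Big(1-\frac nt\Big)=n\sum_ip_i(1-\kappa_i)\ \ge\ \frac{(1-\Delta)^2}{3}\,\lambda\Delta. \tag{11}$$

Now let $n_s=e^{As}n$, $\Delta_s=e^{-s}\Delta$ and $\varphi(s)=I(n_s,\Delta_s)$. Freezing a maximizer $(\lambda,t)$ at $s$ shows that the lower right derivative of $\varphi$ is at least

$$An_s\log(t/n_s)-\lambda\Delta_s\ \ge\ \lambda\Delta_s\ \ge\ \varphi(s).$$

The first inequality is (11), and the second uses $\Lambda,h\ge0$. Since $\varphi$ is continuous, $e^{-s}\varphi(s)$ is nondecreasing. Take $s=\log\gamma$. ∎

The function $I$ is nondecreasing in $\Delta$. By Lemma 2 and (3), it increases strictly in $n$ from $0$ to $\infty$. Hence $n^\circ$ is well defined.

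### A.3 Proof of Theorem 2

Under a Poisson budget, Theorem 1 and Markov's inequality bound each one-sided deviation of size $\Delta$ by $e^{\Lambda-\lambda\Delta}$. Estimation involves two such deviations.

For selection, let $y^*$ be the top answer and $y$ a competitor, and put $z_i=\mathbb I[g(i)=y^*]-\mathbb I[g(i)=y]$. If $y$ receives at least as much weight as $y^*$, then $\theta-\hat\theta^*\ge\Delta$. So either task fails with probability at most $Ke^{\Lambda-\lambda\Delta}$.

Conditioning on $N=n$ divides this bound by

$$\Pr[\mathrm{Poi}(t)=n]\ \ge\ \frac{e^{-h(n,t)}}{e\sqrt n},$$

which proves the claim for the version that keeps all samples.

For TC, put $n_0=n-4\sqrt n$. It suffices to show

$$\Pr[\mathrm{Poi}(t)\le n]\ \ge\ \tfrac34e^{-h(n_0,t)} .$$

Let $m=n-2\sqrt n$. By Chebyshev's inequality, $\mathrm{Poi}(m)$ lies in $[n_0,n]$ with probability at least $3/4$. If $t\le m$, stochastic monotonicity finishes the proof. If $t>m$, then for $j\ge n_0$,

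$$\frac{\Pr[\mathrm{Poi}(t)=j]}{\Pr[\mathrm{Poi}(m)=j]}\ \ge\ e^{m-t}(t/m)^{n_0}=e^{h(n_0,m)-h(n_0,t)}\ \ge\ e^{-h(n_0,t)} .$$

Sum over $j\in[n_0,n]$. Inequality (3) was proved in Lemma 1. ∎

### A.4 Proof of Theorem 3

Put $\Delta_1=(1+\Delta_0)/2$, and take $A$ from Lemma 2. All constants depend only on $\Delta_0$.

**Upper bound.** Let $\gamma=1+\log(2K)/L$. Lemma 2 gives $I(\gamma^An^\circ,\Delta)\ge L+\log(2K)$. By Theorem 2, any integer $n$ with $n-4\sqrt n\ge\gamma^An^\circ$ suffices. By (3), $n^\circ\ge L/\log(1/(1-\Delta_0))$. Hence such an $n$ exists below $(1+C\eta)n^\circ$.

**Lower bound.** Let $\varepsilon=B\eta$, where the constant $B$ is fixed in Step 2. Put

$$\Delta'=(1+\varepsilon)\Delta,\qquad \Delta''=(1+2\varepsilon)\Delta .$$

After fixing $B$, we take $c_0$ small enough that $\varepsilon\le1/2$, $\Delta''\le\Delta_1$ and $L\ge4$.

*Step 1: choosing the tilt.* Each $b_i$ increases strictly from $0$ to $\infty$ with $\lambda$. So for every $t>0$ there is a unique $\lambda=\lambda(t)$ with $\sum_ip_i\tanh b_i=\Delta'$, and it is continuous in $t$. Define

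$$m=t\sum_ip_i\kappa_i\in[(1-\Delta')t,\ t],\qquad m^+=\min\{t,(1+\varepsilon)m\},$$

$$\Phi(t)=\lambda\Delta''-\Lambda(\lambda,t)-h(m^+,t).$$

By (2) and (3), $\Phi(t)\le I(m^+,\Delta'')$, and the right side tends to $0$ as $t\to0$.

On the other hand, any maximizer for $I(n,\Delta')$ lies on this curve and has $m=n$, by (9). There $\Phi\ge I(n,\Delta')$, because $h(\cdot,t)$ decreases on $(0,t]$. Thus $\Phi$ is continuous and unbounded above, and we may fix $t$ with

$$\Phi(t)=L-2 .$$

It follows that $\lambda\Delta''\ge L-2$ and $I(m^+,\Delta'')\ge L-2$. By (3), $m$ is at least a constant multiple of $L$, with a constant independent of $B$. Lemma 2, applied with $\gamma=\max\{1+2\varepsilon,\ L/(L-2)\}$, gives $I(\gamma^Am^+,\Delta)\ge L$. Therefore

$$m\ \ge\ \frac{n^\circ}{(1+\varepsilon)\gamma^A}. \tag{12}$$

*Step 2: concentration under $Q^\sigma$.* Use the measures of Appendix A.1 with these parameters, and put $N=\sum_iN_i$. By (5) and (8),

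$$\mathbb E\,\sigma\theta=\mathbb E\,D/\lambda=\Delta',\qquad \mathbb EN=m .$$

A path is missed with probability

$$\kappa q\cosh w=\frac{\tanh b}{\tanh w}\ \le\ \frac{(1+a)\tanh b}{a}.$$

Since $M\ge q\cosh a$, it is seen with probability

$$\kappa(1-q)\ \le\ \frac{\tanh a}{\sinh b\cosh b}\ \le\ \frac{a\tanh b}{b^2}.$$

Its contribution to $D$ therefore has second moment at most $(2+a)\,a\tanh b$. Summing over the independent paths,

$$\operatorname{Var}(D/\lambda)\le\Delta'\Big(\frac2\lambda+\|p\|_\infty\Big)\le C_1\eta^2\Delta^2 .$$

Next, (8) gives $\operatorname{Var}N_i=\kappa_itp_i+\kappa_i(1-\kappa_i)(tp_i)^2$. Hence

$$\operatorname{Var}N\le m(1+t\|p\|_\infty)\le C_1\eta^2m^2 .$$

For selection we also have $\operatorname{Var}\theta\le\|p\|_2^2\le\eta^2\Delta^2$. The constant $C_1$ does not depend on $B$.

Let $G^\sigma$ be the event that

$$|N-m|\le\varepsilon m,\qquad \Delta\le D/\lambda\le\Delta'',$$

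and, for selection, also $\sigma\theta\ge\Delta$. By Chebyshev's inequality, we can fix $B$ so that $Q^\sigma(G^\sigma)\ge3/4$.

*Step 3: change of measure.* Suppose that a method with $n\le(1-\varepsilon)m$ samples has worst-case failure probability at most $\delta$. Identify the labels $\pm1$ with two answers. In the Poisson experiment, run the method on the first $n$ draws whenever $N\ge n$.

For estimation, put $\hat\sigma=+1$ if its output is at least $\hat\theta^*$. For selection, put $\hat\sigma=+1$ if it returns the answer labelled $+1$. In all other cases put $\hat\sigma=-1$.

The law of $\hat\sigma$ is the same under $Q^+$ and $Q^-$. So for some $\sigma$, the event $\mathcal F=G^\sigma\cap\{\hat\sigma\ne\sigma\}$ has $Q^\sigma(\mathcal F)\ge1/4$. On $\mathcal F$, the labels are admissible and the method fails. By (7),

$$P^\sigma(\mathcal F)\ \ge\ \tfrac14e^{\Lambda-\lambda\Delta''}.$$

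Under $P^\sigma$, the count $N$ is Poisson with mean $t$ and independent of the labels. Given the labels and $N\ge n$, the first $n$ draws are independent samples from $p$. The Poisson lower-tail bound then gives

$$P^\sigma(\mathcal F)\ \le\ \delta\,\Pr[\mathrm{Poi}(t)\le(1+\varepsilon)m]\ \le\ \delta\,e^{-h(m^+,t)} .$$

Together these imply $\delta\ge e^{-\Phi(t)}/4=e^2\delta/4$, a contradiction. Thus $n^*>(1-\varepsilon)m$, and (12) completes the proof. ∎

### A.5 Proof of Theorem 4

Each $\pi_i$ is continuous and nonincreasing in $c$, and strictly decreasing where $\beta_i>0$. Their sum falls from $k$ to $0$, so $c$ is well defined. Conversely, for fixed $c>0$ the sum rises from $0$ to $k$ with $\lambda$. Hence every $c>0$ arises from some $\lambda$.

**Upper bound.** Include the paths independently with probabilities $\pi_i$, and let $\hat\theta=\lambda^{-1}\sum_{i\in S}(a_i+\beta_i)z_i$, where $a_i=\lambda p_i$. For $z=\pm1$,

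$$(1-\pi_i)e^{a_iz}+\pi_i\cosh(c)\,e^{-\beta_iz}=\frac{\cosh c}{\cosh\beta_i}.$$

This is immediate when $\beta_i=0$. Otherwise $c=a_i+\beta_i$, and it follows from $e^{a_iz}\sinh\beta_i+e^{-\beta_iz}\sinh a_i=\sinh c$. Multiplying over $i$ and keeping the terms with $|S|=n$ gives

$$\mathbb E\big[e^{\pm\lambda(\theta-\hat\theta)};\ |S|=n\big]\le e^{\Gamma(\lambda)} .$$

If a sum of independent Bernoulli variables has an integer mean, that mean is a mode (Darroch, 1964). With Chebyshev's inequality, this gives

$$\Pr[|S|=n]\ \ge\ \frac{3/4}{4\sqrt n+1}\ \ge\ \frac1{7\sqrt n}.$$

Condition on $|S|=n$, apply Markov's inequality to both tails, and optimize over $\lambda$. For selection, return the sign of $\hat\theta$.

**Lower bound.** It suffices to treat selection, since a successful estimate determines the sign of $\theta$ when $|\theta|\ge\Delta$. Let $R(S)=\sum_{i\notin S}p_i$.

For every set $S$ of size $n$, we have $\Gamma(\lambda)\le\sum_{i\notin S}(c-\beta_i)\le\lambda R(S)$. If some such set has $R(S)\le\Delta+\varepsilon/2$, then $J(\Delta+\varepsilon)=\infty$ and there is nothing to prove. Assume otherwise.

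Run the decoder while answering its queries with fair signs. There is $R_0\ge\Delta+\varepsilon/2$ such that $R(S)\in[R_0,R_0+1/n]$ with probability at least $1/n$. Choose $c$ by

$$R_0\tanh c=\Delta+\varepsilon/4,$$

and take the corresponding $\lambda$. Concavity of $\tanh$ gives $\pi_i\le\lambda p_i/c$, so $nc\le\lambda$.

Under $P^\sigma$, let the labels be independent with means $\sigma\tanh\beta_i$. Under $Q^\sigma$, answer the queries with fair signs, and then give the remaining paths independent labels of mean $\sigma\tanh c$. The transcript has the same law under $Q^+$ and $Q^-$, and

$$\log\frac{dQ^\sigma}{dP^\sigma}=\sigma\sum_{i\notin S}(c-\beta_i)z_i-\sigma\sum_{i\in S}\beta_iz_i-\Gamma(\lambda).$$

Consider the four centered sums

$$\sum_{i\in S}p_iz_i,\qquad \sum_{i\in S}\frac{\beta_i}{\lambda}z_i,\qquad \sum_{i\notin S}p_i(\sigma z_i-\tanh c),\qquad \sum_{i\notin S}\frac{c-\beta_i}{\lambda}(\sigma z_i-\tanh c).$$

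In each, the squared coefficients always total at most $\max\{\|p\|_2^2,1/n\}$. By the Azuma–Hoeffding inequality, all four are at most $\varepsilon/8$ in absolute value, except with $Q^\sigma$-probability at most $8n^{-8}\le1/(4n)$.

When this happens and $R(S)\in[R_0,R_0+1/n]$, we have $\sigma\theta\ge\Delta$ and

$$\log\frac{dQ^\sigma}{dP^\sigma}\ \le\ \lambda\Big(\Delta+\frac\varepsilon2+\frac1n\Big)-\Gamma(\lambda)\ \le\ J(\Delta+\varepsilon).$$

For some $\sigma$, the event that $R(S)$ lies in this interval and the output differs from $\sigma$ has $Q^\sigma$-probability at least $1/(2n)$. Removing the exceptional event and changing measure gives failure probability at least $e^{-J(\Delta+\varepsilon)}/(4n)$. ∎

### A.6 Proofs of Theorem 5 and Propositions 1 and 2

**Theorem 5.** Put $r=\lambda/t$ and $\tau=tp_i$. By (4), $0\le\tau^{-1}\log M\le r$. Uniformly for bounded $r$,

$$\frac{\log M}{\tau}\ \longrightarrow\ \begin{cases}\sqrt{1+r^2}-1,&\tau\to0,\\ (r-1)_+,&\tau\to\infty.\end{cases}$$

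The first limit is a Taylor expansion. The second follows from $\max\{1,qe^a\}\le M\le1+qe^a$.

By (9) and (10), the maximizing pairs $(r,t/n)$ stay in a compact set. The two-scale assumption therefore gives

$$\frac{I(n,\Delta)}n\ \longrightarrow\ \max_{r\ge0,\ v>0}\{1+\log v-vG(r)\}=-\log\min_{r\ge0}G(r),$$

where

$$G(r)=(1-\rho)\max\{1,r\}+\rho\sqrt{1+r^2}-r\Delta .$$

The function $G$ is convex. Its minimum lies below, at, or above $r=1$ in the three stated ranges, and evaluating it gives $e^{-E(\rho,\Delta)}$.

Theorem 2 now yields the upper bound on the failure probability. For the lower bound, fix $E'>E$ and $s>1$ with $sE<E'$, and put $L=nE'$. The same calculation gives $I(sn,\Delta)/n\to sE$, so eventually $n^\circ>sn$. Also $\eta\to0$, because $\|p\|_2^2\le\|p\|_\infty$. Theorem 3 gives $n^*>n$, so every method with $n$ samples has worst-case failure probability above $e^{-nE'}$. ∎

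**Proposition 1.** Sort the paths by decreasing probability. Assign the wrong answer to the longest initial segment of mass at most $(1-\Delta)/2$, and the correct answer to the rest. The margin is at least $\Delta$, and the wrong answer has mass $(1-\Delta)/2-o(1)$.

Choose $u_n\to0$ and $U_n\to\infty$ slowly enough that the paths with $np_i\le u_n$ have mass $\rho+o(1)$ and those with $np_i\ge U_n$ have mass $1-\rho+o(1)$. The expected sampled mass of the first group is at most $u_n$. The expected unsampled mass of the second is at most $e^{-U_n}$. Hence the PC scores of the wrong and correct answers converge in probability to

$$\min\Big\{1-\rho,\ \frac{1-\Delta}2\Big\}\qquad\text{and}\qquad\Big(\frac{1+\Delta}2-\rho\Big)_+ ,$$

respectively. The first is strictly larger, since $\Delta<\rho<1$.

A threshold that retains a path with the correct answer also retains every sampled path with the wrong answer. Any other threshold retains only wrong paths. In both cases the wrong answer wins. ∎

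**Proposition 2.** Take $\lceil\sqrt n\rceil$ equally likely heavy paths of total mass $1-\rho$, and $n^3$ equally likely light paths of total mass $\rho$. Label all light paths $-1$. Label the heavy paths so that their signed mass lies in $[2\rho,\ 2\rho+o(1)]$. The margin is then at least $\rho$.

Fix a small $\xi>0$. The probability of exactly $\lceil(2\rho+\xi)n\rceil$ light draws is $\exp(-n\,\mathrm{KL}(2\rho+\xi\,\|\,\rho)+o(n))$. Given this event, with probability tending to one, the light draws are distinct and every heavy path is seen.

Each light path has HT weight at least $1/n$, and each heavy path has weight $p_i(1+o(1))$. The signed vote is then at most $-\xi+o(1)$, so HT fails. Letting $\xi\to0$ bounds its exponent by

$$\mathrm{KL}(2\rho\,\|\,\rho)=(2\log2-1)\rho+O(\rho^2).$$

The middle case of Theorem 5 gives $E(\rho,\rho)=-\log(1-(2-\sqrt2)\rho)$, and the stated limit follows. ∎
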